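\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Al}{\mathcal{A}}
\newcommand{\bx}{\mathbf{X}}
\newcommand{\epso}{\epsilon_0}
\newcommand{\delo}{\delta_0}
\newcommand{\ba}{\bar{\alpha}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{Private Federated Learning Without a Trusted Server:\\
A Short Proof of the Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

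\begin{document}
\maketitle

\begin{abstract}
This paper revisits federated learning (FL) under \textit{inter-silo record-level
differential privacy} (ISRL-DP), where everything a silo transmits must be private
with respect to each of its records. Lowy and Razaviyayn determined the optimal
excess risk in this model, up to logarithms, for convex and strongly convex losses
and i.i.d.\ data. We give short proofs of both their upper and their lower bounds.
Their lower bound passes through privacy amplification by shuffling and the lower
bounds for central DP. Ours uses one martingale to divide the output of the
algorithm into bounded shares, one per silo, and then fingerprints each share. The
only non-basic fact it needs is Hoeffding's lemma. It applies to \textit{every}
fully interactive $(\epso,\delo)$-ISRL-DP algorithm with $\delo$ at most the
reciprocal of the total sample size. It needs no compositionality assumption and
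loses no logarithmic factor. For the upper bound, we tie the step size to the
smoothing parameter, so that one recursion covers all cases.
\end{abstract}

\section{Introduction}
In federated learning (FL), several silos, such as hospitals, train a common model
by exchanging messages with a server. A patient may trust her own hospital while
trusting neither the server nor the other hospitals. Her record must then be
protected from anyone who reads the messages. This requirement is called
\textit{inter-silo record-level differential privacy} (ISRL-DP).

\paragraph{Problem setup:}
There are $N$ silos. Silo $i$ holds $X_i=(x_{i,1},\dots,x_{i,n})$, and the $nN$
records in $\bx=(X_1,\dots,X_N)$ are drawn independently from an unknown
distribution $\DD$ on $\XX$. For a loss $f:\WW\times\XX\to\R$ with
$\WW\subset\R^d$, the task is to minimize
\[
F(w):=\E_{x\sim\DD}f(w,x)
\]
over $\WW$. An algorithm $\Al$ is judged by its \textit{excess risk}
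$\E F(\Al(\bx))-F^*$, where $F^*=\min_\WW F$.

The main result of \citet[Theorems 2.1 and 2.2]{lr}, henceforth LR, identifies the
optimal excess risk under $(\epso,\delo)$-ISRL-DP. For $L$-Lipschitz convex losses
on a domain of diameter $D$, it is
\[
\widetilde\Theta(LD\alpha),\qquad\text{where}\qquad
\alpha:=\min\left\{1,\ \max\left\{\frac1{\sqrt{nN}},\
\frac{\sqrt d}{\epso n\sqrt N}\right\}\right\}.
\]
For $\mu$-strongly convex losses it is $\widetilde\Theta(L^2\alpha^2/\mu)$, up to
a factor $\mu D/L$.

The lower bound is the harder half. LR prove a privacy amplification theorem for
shuffled interactive protocols, building on \citet{fmt}. They compose it over the
rounds, and then invoke the central DP lower bounds of \citet{bst,bftt} and the
non-private lower bounds. This route requires conditions on how the algorithm
spends its privacy budget in each round. A direct argument through Fisher
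information was recently given by \citet{caili} for estimation under
zero-concentrated DP (zCDP). It does not yield the theorem of LR, because an
$(\epso,\delo)$-DP algorithm need not satisfy zCDP with any finite parameter.

\begin{center}
\fbox{\parbox{0.75\textwidth}{\textbf{Question.} Can the optimal rates be derived
directly from the definition of $(\epso,\delo)$-ISRL-DP, with no shuffling and no
round-by-round privacy accounting in the lower bound?}}
\end{center}

\paragraph{Contributions:}
Our first contribution is a positive answer (Theorem~\ref{thm:lower}). The new step
is Lemma~\ref{lem:split}. It shows that an output of norm at most $1$ can be
replaced by $N$ bounded functions of the transcript, of average size
$O(1/\sqrt N)$, such that the $i$-th has the same correlation with silo $i$'s data
as the output does. The rest is the usual fingerprinting calculation, which we
carry out in full. One hard instance gives the private and non-private terms, for
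both convex and strongly convex losses. The proof also removes the restrictions of
LR on the algorithm and on $\epso$, and it closes their gap of $\mu D/L$.

Second, we shorten the proof of the upper bound (Theorem~\ref{thm:upper}), keeping
the algorithm of LR and its round complexity. Here the ideas are known, and the
saving comes from a choice of parameters.

We do not revisit the results of LR on empirical risk, acceleration or the shuffle
model. Appendix~\ref{app:related} discusses earlier work and the origin of each
technique.

\subsection{Preliminaries}
\paragraph{Protocols and privacy:}
Treat the server as party $0$, which has no data. Let $\omega_i$ consist of the
data and the random coins of party $i$, so that $\omega_0,\dots,\omega_N$ are
independent. An algorithm produces a \textit{transcript} $Z=(Z_1,\dots,Z_T)$ of
messages in standard Borel spaces, where $T$ is arbitrary. The speaker
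$s_t\in\{0,\dots,N\}$ is a function of $Z_{<t}$, and $Z_t$ is a function of
$Z_{<t}$ and $\omega_{s_t}$. The output $\Al(\bx)\in\WW$ is a function of $Z$.
The sequentially interactive and the fully interactive algorithms of LR have this
form: list the messages of each round one at a time, and append the server's
output.

\begin{definition}[ISRL-DP]
An algorithm is \textit{$(\epso,\delo)$-ISRL-DP} if, whenever $\bx$ and $\bx'$
differ in one record, the corresponding transcripts satisfy
$\mathbb P(Z\in E)\le e^{\epso}\,\mathbb P(Z'\in E)+\delo$ for every measurable
$E$.
\end{definition}

\paragraph{Notation and assumptions:}
Norms are Euclidean, $\Pi_\WW$ is the projection onto $\WW$, and
$y_\pm=\max\{\pm y,0\}$. The upper bound uses the following assumptions of LR.

\begin{assumption}\label{ass}
The set $\WW$ is closed and convex, with diameter at most $D$. Each $f(\cdot,x)$
is $L$-Lipschitz and $\mu$-strongly convex on $\WW$, where $\mu=0$ is allowed. The
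silos available in round $r$ form a uniformly random set $S_r$ of random size
$M_r\ge1$, with $\E[1/M_r]=1/M$. These sets are independent of each other and of
the data.
\end{assumption}

\section{Optimal Rates for ISRL-DP FL with Homogeneous Data}

\subsection{Upper Bounds via Averaged Proximal Steps}
LR run \textit{Noisy Minibatch SGD} (Noisy MB-SGD) on the $\beta$-Moreau envelope
of $f$. We do the same, with step size $\eta$ and $\beta=1/\eta$. The gradient of
this envelope is
\[
g(w,x)=\frac{w-p_x(w)}{\eta},\qquad\text{where}\qquad
p_x(w):=\argmin_{v\in\WW}\Big\{f(v,x)+\frac{\|v-w\|^2}{2\eta}\Big\}.
\]
Fix $w_0\in\WW$. In round $r=0,\dots,R-1$, each silo $i\in S_r$ averages
$g(w_r,\cdot)$ over a batch of $K$ of its records, adds fresh noise
$\mathcal N(0,\sigma^2\mathbf I_d)$, and sends the result $\tilde g_r^{\,i}$. The
server sets
\[
w_{r+1}=\Pi_\WW\Big[w_r-\frac{\eta}{M_r}\sum_{i\in S_r}\tilde g_r^{\,i}\Big].
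\]
With $q:=1+\eta\mu$ and $\Gamma_R:=\sum_{r<R}q^r$, the output is
$\widehat w_R:=\Gamma_R^{-1}\sum_{r<R}q^rw_r$.

\begin{theorem}\label{thm:upper}
Grant Assumption~\ref{ass}. Let $\delo\in(0,1)$, $\ell:=\ln(2/\delo)$ and
$0<\epso\le2\ell$. Put
\[
\ba^2:=\frac1M\left(\frac1n+\frac{d\ell}{\epso^2n^2}\right),
\]
and take any integer $R\ge\ba^{-2}$. With full local batches and
$\sigma^2=16L^2R\ell/(\epso n)^2$, the algorithm is $(\epso,\delo)$-ISRL-DP.
Moreover:
\begin{enumerate}
\item For convex losses, running it with $\mu=0$ and $\eta=D/(L\ba R)$ gives
\[
\E F(\widehat w_R)-F^*\le18\,LD\ba .
\]
\item For $\mu>0$, running it with $\eta=\log_2(1+R)/(\mu R)$ gives
\[
\E F(\widehat w_R)-F^*\le19\log_2(1+R)\,\frac{L^2\ba^2}{\mu}.
\]
\end{enumerate}
Up to logarithmic factors in $\sigma$ and in the risk, the same holds for uniformly
random batches of any size $K$ with $\epso n/(4\sqrt{2R\ell})\le K\le n$, drawn
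with or without replacement.
\end{theorem}

This is Theorem 2.1 of LR. The choice $R=\lceil\ba^{-2}\rceil$ uses
$O(1+\min\{nM,\epso^2n^2M/d\})$ rounds, within their bound. Because $\beta=1/\eta$,
each update is a noisy average of proximal points of $f$ itself. We therefore need
no separate theorem for smooth losses, no comparison of $f$ with its envelope, and
no separate stability bound for $\mu>0$. The proof is in Appendix~\ref{app:upper}.

\subsection{Lower Bounds}
As in LR, all silos are now available at all times. Let $\WW$ be the ball of
diameter $D$ centered at $0$, let $\XX=\{\pm1\}^d$, and let
\begin{equation}\label{eq:loss}
f(w,x):=\frac\mu2\|w\|^2-\frac{\phi}{\sqrt d}\ip wx,
\qquad 0\le\mu\le\frac LD,\quad 0<\phi\le\frac L2 .
\end{equation}
This loss is $L$-Lipschitz, $\mu$-strongly convex and $\mu$-smooth. Under every
distribution, its gradient variance $\E\|\nabla f(w,x)-\nabla F(w)\|^2$ is at most
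$\phi^2$.

\begin{theorem}\label{thm:lower}
Let $\epso>0$ and $0\le\delo\le1/(nN)$. For the loss \eqref{eq:loss} and every
$(\epso,\delo)$-ISRL-DP algorithm $\Al$, there is a distribution $\DD$ such that
\[
\E F(\Al(\bx))-F^*\ \ge\ c\,\min\left\{\phi D\alpha,\
\frac{\phi^2\alpha^2}{\mu}\right\}.
\]
Here $c>0$ is an absolute constant, and the second entry is $+\infty$ if $\mu=0$.
\end{theorem}

Take $\phi=L/2$ and $M=N$. Where both theorems apply, they show, together with the
trivial upper bound $LD$, that the optimal excess risk is
$\widetilde\Theta(\min\{LD\alpha,L^2\alpha^2/\mu\})$.

\paragraph{Recovering the statement of LR:}
Theorem 2.2 of LR assumes $\epso\le\sqrt N$ and $\delo=o(1/nN)$. It requires the
algorithm to be sequentially interactive or $C$-compositional. The latter means
that the per-round privacy parameters obey
$\sum_r(\epso^r)^2\le C^2\epso^2$, where $C\ge1$. The formal version also needs
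$\epso^r\lesssim1/n$, and the central DP bound that it invokes assumes
$\mu D\le L$. In the strongest case, $C=1$, the lower bounds are, up to logarithms,
\begin{equation}\label{eq:LR}
\frac{\phi D}{\sqrt{nN}}+LD\min\Big\{1,\frac{\sqrt d}{\epso n\sqrt N}\Big\}
\qquad\text{and}\qquad
\frac{\phi^2}{\mu nN}+LD\min\Big\{1,\frac{d}{\epso^2n^2N}\Big\}.
\end{equation}
The first expression is $O(LD\alpha)$. The second is $O(L^2\alpha^2/\mu)$, and its
privacy term is also $O(LD\alpha)$. So Theorem~\ref{thm:lower} with $\phi=L/2$
gives both, subject to two conventions that \eqref{eq:LR} leaves implicit and
without which it would be false.
\begin{enumerate}
\item The term $\phi^2/(\mu nN)$ must be capped, since it exceeds $LD$ as
$\mu\to0$. Our cap is the convex rate, which Theorem~\ref{thm:upper} attains up to
logarithms. The cap has no effect when $L\asymp\mu D$.
\item The factor $L$ in the privacy terms comes, in LR as here, from an instance
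whose variance is not required to be much smaller than $L^2$. It cannot hold for
every prescribed $\phi$. If $\phi=0$, all records give the same loss up to an
additive constant. A silo with $n\gg\ln(1/\delo)/\epso$ records can then publish
their common minimizer with high probability, in any dimension, by privately
releasing a stable mode \citep[Chapter 7]{dr}. For a prescribed $\phi<L/2$,
Theorem~\ref{thm:lower} gives the rates with $\phi$ in place of $L$.
\end{enumerate}

\paragraph{Idea of the proof:}
An accurate output must be correlated with the data. Privacy limits the correlation
of one record with a bounded function $U$ of the transcript to about
$\epso\E\|U\|+\delo\sqrt d\,\sup\|U\|$. If we apply this to the output itself, the
first terms add up to $\epso nN$, which gives only the central DP rate.

To do better, follow the conditional expectation of the output as the messages
appear, and credit each increment to the party who spoke. Only the increments
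credited to silo $i$ are correlated with $X_i$. The increments are orthogonal, so
the $N$ shares have average size at most $1/\sqrt N$, and $\epso nN$ becomes
$\epso n\sqrt N$.

The $\delo$ term needs the shares to be bounded. So once the share of silo $i$
exceeds norm $1$, we add to it \textit{all} later increments, whoever speaks. These
telescope to a bounded vector, and the extra increments do not change the
correlation with $X_i$. The details are in Appendix~\ref{app:lower}.

\section{Concluding Remarks and Open Questions}
The factor $\sqrt N$ between the central and the inter-silo privacy costs comes
from the orthogonality of martingale increments. Privacy enters the lower bound
only once, for the whole transcript, which is why the number of rounds and their
individual budgets play no role. Our upper and lower bounds for convex losses still
differ by $\sqrt{\ln(2/\delo)}$ in the privacy term. Can an equally short argument
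determine the exact dependence on $\delo$? What is the optimal tradeoff between
risk and rounds when $M<N$?

\appendix
\section*{Appendix}

\section{Discussion of Related Work}\label{app:related}

\paragraph{Lower bounds for private FL:}
Apart from LR, the closest work is \citet{caili}. For fully interactive
$\rho$-zCDP protocols, they bound the Fisher information of the transcript by a sum
of per-silo terms, each at most of order $(e^{2\rho}-1)n^2$. They then apply the
van Trees inequality. Earlier van Trees arguments allow approximate DP but restrict
the interaction. \citet{ccv} treat non-interactive protocols, with bounded $\epso$
and with $\delo$ small in terms of $\epso$ and the dimension. \citet{xly} use fresh
records in each round. For $n=1$, \citet{duchirogers} treat fully interactive
protocols through communication complexity, allowing approximate DP on finite
domains when $\delo$ is small enough.

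Lemma~\ref{lem:split} plays the role that additivity of Fisher information plays in
the van Trees arguments. Those arguments decompose the score of the transcript,
whereas we decompose the output. The output is bounded, and its shares can be kept
bounded. This is what lets us take $\delo$ as large as $1/(nN)$, for all $d$ and
$\epso$, under full interaction.

\paragraph{Origin of the lower bound techniques:}
Independent inputs remain independent given a transcript. This is the rectangle
property of communication protocols \citep[see, e.g.,][]{bjks}. Tracking the
expected outcome along a transcript is classical in coin flipping \citep{ci}, and
stopping a martingale at a fixed level is a standard truncation. We have not seen
them combined as in Lemma~\ref{lem:split}. Lemmas~\ref{lem:record}
and~\ref{lem:finger} are versions of the fingerprinting argument
\citep{buv,dssuv,su,klsu,cwz}, and we claim no novelty for them. In particular, the
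uniform prior on a subcube and the resulting weights follow \citet{klsu}.

\paragraph{Upper bounds:}
Our analysis, like that of LR, follows \citet{bftt} in combining noisy SGD, Moreau
smoothing and stability \citep{be,hrs}. Lemma~\ref{lem:prox} is standard for
proximal methods \citep{bert}, and averages of proximal steps are studied by
\citet{accd}. \citet{gao} use localization to reach the optimal convex rate in
fewer rounds and with heterogeneous silos. They observe that stability arguments do
not need identically distributed data. Their observation applies to our
Lemma~\ref{lem:risk} as well.

\section{Proofs for Section 2}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We first record three properties of the proximal map, and then bound the risk for
arbitrary parameters.

\begin{lemma}\label{lem:prox}
For all $x\in\XX$ and $w,w',v\in\WW$:
\begin{enumerate}
\item[(a)] $\|p_x(w)-w\|\le\eta L$;
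\item[(b)] $\|p_x(w)-p_x(w')\|\le\|w-w'\|$;
\item[(c)] $q\|p_x(w)-v\|^2\le\|w-v\|^2-2\eta\,(f(w,x)-f(v,x))+\eta^2L^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop $x$, and write $p=p_x(w)$ and $p'=p_x(w')$. The point $p$ minimizes the
$2q$-strongly convex function $2\eta f+\|\cdot-w\|^2$ over $\WW$, so
\begin{equation}\label{eq:three}
2\eta f(p)+\|p-w\|^2+q\|p-v\|^2\le2\eta f(v)+\|w-v\|^2 .
\end{equation}
Taking $v=w$ gives $2\|p-w\|^2\le2\eta L\|p-w\|$, which is (a). Adding
\eqref{eq:three} for $(w,v=p')$ and for $(w',v=p)$ gives
$q\|p-p'\|^2\le\ip{p-p'}{w-w'}$, which implies (b). For (c), insert into
\eqref{eq:three} the bound
\[
2\eta f(p)+\|p-w\|^2\ge2\eta f(w)-2\eta L\|p-w\|+\|p-w\|^2
\ge2\eta f(w)-\eta^2L^2. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:risk}
Let $w^*$ minimize $F$, and let $\eta\mu\le1$. For any $\sigma$ and $R$, and for
full batches or uniformly random batches of any size,
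\[
\E F(\widehat w_R)-F^*\le\frac{\|w_0-w^*\|^2}{2\eta\Gamma_R}
+\frac{\eta L^2}{2}+\frac{\eta d\sigma^2}{M}+\frac{2\eta RL^2}{nN}.
\]
\end{lemma}

\begin{proof}
Let $c^r_{i,j}$ be the fraction of the $M_rK$ draws in round $r$ that select record
$(i,j)$, and let $\bar u_r$ be the average noise. The update is
\[
w_{r+1}=\Pi_\WW\Big[\sum_{i,j}c^r_{i,j}\,p_{x_{i,j}}(w_r)-\eta\bar u_r\Big].
\]
The weights sum to $1$, and each has mean $1/(nN)$ by symmetry. The pair
$(c^r,\bar u_r)$ is independent of $(\bx,w_r)$. The noise is centered given $c^r$,
and $\E\|\bar u_r\|^2=d\sigma^2/M$.

Let $\widehat F=\frac1{nN}\sum_{i,j}f(\cdot,x_{i,j})$, so that
$\E\widehat F(w^*)=F^*$. Nonexpansiveness of $\Pi_\WW$, convexity of
$\|\cdot\|^2$, Lemma~\ref{lem:prox}(c) and $q\le2$ give
\begin{equation}\label{eq:rec}
q\,\E\|w_{r+1}-w^*\|^2\le\E\|w_r-w^*\|^2-2\eta\big(\E\widehat F(w_r)-F^*\big)
+\eta^2L^2+\frac{2\eta^2d\sigma^2}{M}.
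\end{equation}

Next, replace one record $x_{i,j}$ by an independent copy, keep all other
randomness fixed, and call the new iterates $w'_r$. By Lemma~\ref{lem:prox}(a) and
(b),
\[
\|w_{r+1}-w'_{r+1}\|\le\|w_r-w'_r\|+2\eta L\,c^r_{i,j}.
\]
Hence $\E\|w_r-w'_r\|\le2\eta RL/(nN)$ for $r\le R$. The point $w'_r$ has the law
of $w_r$ and is independent of $x_{i,j}$. Therefore
\[
\E F(w_r)=\E f(w'_r,x_{i,j})\le\E f(w_r,x_{i,j})+\frac{2\eta RL^2}{nN}.
\]
Averaging over $(i,j)$ gives
$\E\widehat F(w_r)\ge\E F(w_r)-2\eta RL^2/(nN)$. Substitute this into
\eqref{eq:rec}, multiply by $q^r/(2\eta\Gamma_R)$, and sum over $r<R$. The squared
distances telescope, and Jensen's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper} for full batches]
\textbf{Privacy:} We use the following fact
\citep[Propositions 1.3 and 1.6, Lemma 2.3]{bs}. An adaptive composition of $R$
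Gaussian mechanisms, each with $\ell_2$-sensitivity $\Delta$ and noise
$\mathcal N(0,\sigma^2\mathbf I_d)$, is
$(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$, where
$\rho=R\Delta^2/(2\sigma^2)$.

Suppose a record of silo $i$ changes. Condition on the sets $S_r$ and on the noise
of the other silos. The transcript is then a fixed function of silo $i$'s messages.
Since $\|g\|\le L$ by Lemma~\ref{lem:prox}(a), these messages form such a
composition with $\Delta=2L/n$. Thus $\rho=\epso^2/(8\ell)$, and
$\rho+2\sqrt{\rho\ell}\le\epso/4+\epso/\sqrt2<\epso$.

\textbf{Excess risk:} Since $R\ba^2\ge1$ and $M\le N$, the last three terms in
Lemma~\ref{lem:risk} sum to at most $17\eta RL^2\ba^2$. It remains to bound the
first term.

1. For $\mu=0$ we have $\Gamma_R=R$, so the first term is at most
$D^2/(2\eta R)=LD\ba/2$.

2. For $\mu>0$ we have $\eta\mu\le1$, so $q^R\ge2^{\eta\mu R}=1+R$ and
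$\eta\Gamma_R=(q^R-1)/\mu\ge R/\mu$. Also $\|w_0-w^*\|\le2L/\mu$, because
$\frac\mu2\|w_0-w^*\|^2\le F(w_0)-F^*\le L\|w_0-w^*\|$. So the first term is at
most $2L^2/(\mu R)\le2L^2\ba^2/\mu$.
\end{proof}

Random batches change only the calibration of $\sigma$; see
Appendix~\ref{app:batch}.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
For $\theta\in(-1,1)^d$, let $\DD_\theta$ be the product distribution on
$\{\pm1\}^d$ with mean $\theta$. Put
\[
V^{(i)}:=\sum_{j=1}^n(x_{i,j}-\theta),\qquad V:=\sum_{i=1}^NV^{(i)}.
\]
In Steps 1 and 2, $\theta$ is fixed and the records are drawn from $\DD_\theta$.
Functions of the transcript in those steps take values in $\R^d$ and may depend on
$\theta$.

\medskip\noindent\textbf{Step 1: Split the output among the silos.}
This step does not use privacy.

\begin{lemma}\label{lem:split}
Let $W$ be a function of $Z$ with $\|W\|\le1$. There are functions
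$U^{(1)},\dots,U^{(N)}$ of $Z$ such that
\[
\|U^{(i)}\|\le3,\qquad\sum_{i=1}^N\E\|U^{(i)}\|\le3\sqrt N,\qquad
\E\ip{U^{(i)}}{V^{(i)}}=\E\ip W{V^{(i)}}.
\]
\end{lemma}

\begin{proof}
The inputs $\omega_0,\dots,\omega_N$ are independent given any prefix of the
transcript. Indeed, suppose this holds given $Z_{<t}$. The message $Z_t$ is then a
function of $\omega_{s_t}$ alone, so conditioning on it changes only the law of
$\omega_{s_t}$. In particular,
\begin{equation}\label{eq:rect}
\text{given $Z_{<t}$, the message $Z_t$ is independent of $X_i$ whenever
$s_t\ne i$.}
\end{equation}

Let $m_t:=\E[W\mid Z_{\le t}]$ and $\Delta_t:=m_t-m_{t-1}$. Then $\|m_t\|\le1$,
$m_0=\E W$ and $m_T=W$. Fix $i$ and set
\[
A_t:=\sum_{u\le t}\ind\{s_u=i\}\,\Delta_u .
\]
Let $\tau$ be the first $t$ with $\|A_t\|>1$, or $\tau=T$ if there is none. Define
\[
U^{(i)}:=A_\tau+W-m_\tau .
\]
The events $\{t\le\tau\}$ and $\{s_t=i\}$ are determined by $Z_{<t}$.

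\textit{Size.} If $\|A_\tau\|\le1$, then $\tau=T$ and $U^{(i)}=A_\tau$. Otherwise
$s_\tau=i$, so $U^{(i)}=A_{\tau-1}+W-m_{\tau-1}$ has norm at most $3$. In both
cases $\|U^{(i)}\|\le3\min\{1,\|A_\tau\|\}$. Martingale increments are orthogonal,
so
\[
\E\|U^{(i)}\|^2\le9\,\E\|A_\tau\|^2
\le9\sum_t\E\big[\ind\{s_t=i\}\,\|\Delta_t\|^2\big].
\]
Summing over $i$ gives $\sum_i\E\|U^{(i)}\|^2\le9\,\E\|W-m_0\|^2\le9$. The bound
$3\sqrt N$ follows by Cauchy--Schwarz.

\textit{Correlation.} We have
\[
W-U^{(i)}=m_0+\sum_t\ind\{t\le\tau,\ s_t\ne i\}\,\Delta_t .
\]
The constant $m_0$ is orthogonal to the centered vector $V^{(i)}$. Given $Z_{<t}$,
the $t$-th summand has mean zero and is independent of $V^{(i)}$, by
\eqref{eq:rect}. Hence $\E\ip{W-U^{(i)}}{V^{(i)}}=0$.
\end{proof}

\noindent\textbf{Step 2: Apply privacy to each share.}

\begin{lemma}\label{lem:record}
Let $U$ be a function of $Z$ with $\|U\|\le3$. For every record $x=x_{i,j}$,
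\[
\E\ip U{x-\theta}\le2\epso\,\E\|U\|+12\delo\sqrt d .
\]
\end{lemma}

\begin{proof}
Let $x'$ be an independent copy of $x$. Put $Y=\ip U{x-\theta}$ and
$Y'=\ip U{x'-\theta}$. Both are bounded in absolute value by $B:=6\sqrt d$. Let
$Z'$ be the transcript when $x$ is replaced by $x'$. Then $(Z',x)$ has the same law
as $(Z,x')$. Apply ISRL-DP given $(\bx,x')$ and integrate over level sets. For
every $h$ with values in $[0,B]$, this gives
\begin{equation}\label{eq:dp}
\E h(Z,x)\le e^{\epso}\E h(Z,x')+\delo B,\qquad
\E h(Z,x)\ge e^{-\epso}\E h(Z,x')-\delo B .
\end{equation}

Suppose $\epso\le1$. Given $Z$, the variable $Y'$ has mean zero and variance at
most $\|U\|^2$. So $\E Y'_+=\E Y'_-\le\frac12\E\|U\|$. Applying \eqref{eq:dp} to
$Y_+$ and to $Y_-$ yields
\[
\E Y\le\sinh(\epso)\,\E\|U\|+2\delo B\le2\epso\,\E\|U\|+2\delo B .
\]

Suppose $\epso>1$. Hoeffding's lemma states that $\E e^\xi\le e^{l^2/8}$ for a
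centered variable $\xi$ confined to an interval of length $l$. Applied to each
coordinate, it gives $\E e^{\ip u{x'-\theta}}\le e^{1/2}$ for every unit vector
$u$. Since $y_+\le e^{y-1}$, conditioning on $Z$ and taking $u=U/\|U\|$ (when
$U\neq0$) shows that $\E(Y'-\epso\|U\|)_+\le e^{-\epso}\,\E\|U\|$. By
\eqref{eq:dp},
\[
\E Y\le\epso\,\E\|U\|+\E(Y-\epso\|U\|)_+\le(\epso+1)\,\E\|U\|+\delo B. \qedhere
\]
\end{proof}

Let $W$ be any function of $Z$ with $\|W\|\le1$. Split it by
Lemma~\ref{lem:split}, and apply Lemma~\ref{lem:record} to $U^{(i)}$ and each
record of silo $i$. Since $\delo\le1/(nN)$,
\[
\E\ip WV=\sum_{i,j}\E\ip{U^{(i)}}{x_{i,j}-\theta}\le6\epso n\sqrt N+12\sqrt d .
\]
We also have $\E\ip WV\le\E\|V\|\le\sqrt{dnN}$. By definition $\alpha\le1$, and
either $\alpha\le\sqrt d/(\epso n\sqrt N)$ or $\alpha\le1/\sqrt{nN}$. Using the
first bound in the first case and the second bound in the second, we obtain
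\begin{equation}\label{eq:corr}
\E\ip WV\le18\sqrt d/\alpha .
\end{equation}

\noindent\textbf{Step 3: Average over the mean.}
Set $a:=\alpha/108$ and draw $\theta$ uniformly from $[-a,a]^d$. From now on,
$\E_\theta$ is the expectation for fixed $\theta$, and $\E$ also averages over
$\theta$.

\begin{lemma}\label{lem:finger}
Let $W$ be a function of $Z$ alone, with $\|W\|\le1$. Then
$\E\ip W\theta\le a\sqrt d/12$.
\end{lemma}

\begin{proof}
For $y=\pm1$, the derivative of $\ln\frac{1+ty}2$ in $t$ is $\frac{y-t}{1-t^2}$.
Hence $\E_\theta W_k$, which is a polynomial in $\theta$, satisfies
\[
\frac{\partial}{\partial\theta_k}\E_\theta W_k
=\frac{\E_\theta[W_kV_k]}{1-\theta_k^2}.
\]
Integration by parts gives
$\int_{-a}^at\,\psi(t)\,dt=\int_{-a}^a\frac{a^2-t^2}2\,\psi'(t)\,dt$ for any
polynomial $\psi$. Applying this in each coordinate,
\[
\E\ip W\theta=\frac{a^2}2\,\E\ip{\Lambda_\theta W}V,\qquad
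\Lambda_\theta:=\operatorname{diag}
\left(\frac{1-\theta_k^2/a^2}{1-\theta_k^2}\right)_{k=1}^d .
\]
The entries of $\Lambda_\theta$ lie in $[0,1]$, so \eqref{eq:corr} applies to
$\Lambda_\theta W$ for each fixed $\theta$. Thus
$\E\ip W\theta\le9a^2\sqrt d/\alpha=a\sqrt d/12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Under $\DD_\theta$, the population loss is
$F_\theta(w)=\frac\mu2\|w\|^2-\frac{\phi}{\sqrt d}\ip w\theta$. Let
$b:=\min\{D/2,\ \phi a/\mu\}$, and let $bW$ be the projection of $\Al(\bx)$ onto
the ball of radius $b$ about $0$. Since $\|\theta\|\le a\sqrt d$, the function
$F_\theta$ is nondecreasing along rays beyond radius $\phi a/\mu$. So the
projection does not increase it, and Lemma~\ref{lem:finger} gives
\[
\E F_\theta(\Al(\bx))\ge\E F_\theta(bW)\ge-\frac{\phi b}{\sqrt d}\,\E\ip W\theta
\ge-\frac{\phi ab}{12}.
\]
On the other hand, $b\theta/(a\sqrt d)\in\WW$ and $\E\|\theta\|^2=a^2d/3$.
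Evaluating $F_\theta$ at this point and using $\mu b\le\phi a$,
\[
\E F_\theta^*\le\frac{\mu b^2}6-\frac{\phi ab}3\le-\frac{\phi ab}6 .
\]
Hence for some $\theta$ the excess risk is at least
\[
\frac{\phi ab}{12}=\min\left\{\frac{\phi Da}{24},\
\frac{\phi^2a^2}{12\mu}\right\}.
\]
Since $a=\alpha/108$, this proves the theorem.
\end{proof}

\section{Noise Calibration for Random Minibatches}\label{app:batch}
We prove the last sentence of Theorem~\ref{thm:upper}. Lemma~\ref{lem:risk} holds
for every batch size. Multiplying $\sigma^2$ by a factor greater than $1$
multiplies its bound by at most that factor. So it suffices to obtain privacy with
$\sigma$ increased by logarithmic factors. We follow the accounting of LR, which
uses three standard facts. Let $0<\epsilon\le1$ in the first two.
\begin{enumerate}
\item[(i)] The Gaussian mechanism with sensitivity $\Delta$ and
$\sigma\ge\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$ is $(\epsilon,\delta)$-DP
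\citep[Theorem A.1]{dr}.
\item[(ii)] Running an $(\epsilon,\delta)$-DP mechanism on a uniformly random
$k$-subset of $n$ records is $(2k\epsilon/n,\delta)$-DP \citep{bbg}.
\item[(iii)] An adaptive composition of $R$ mechanisms that are
$(\epsilon,\delta)$-DP is
$(R\epsilon^2/2+\epsilon\sqrt{2R\ln(1/\delta')},\,R\delta+\delta')$-DP for every
$\delta'\in(0,1)$ \citep{kov}.
\end{enumerate}
Let $K_0:=\epso n/(4\sqrt{2R\ell})\le K\le n$. This range is nonempty once
$R\ge\ell/8$. As before, it is enough to consider the messages of the silo whose
record changes.

\paragraph{Without replacement:}
Take $\sigma^2=256L^2R\ell\ln(2.5R/\delo)/(\epso n)^2$, the value used by LR. The
sensitivity is $2L/K$, so by (i) each message is $(K_0/K,\delo/(2R))$-DP in its
batch. By (ii), it is $(2K_0/n,\delo/(2R))$-DP in the silo's data. By (iii) with
$\delta'=\delo/2$, the transcript is $(\epso^2/(16\ell)+\epso/2,\delo)$-DP. This
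suffices because $\epso\le2\ell$.

\paragraph{With replacement:}
Let $\lambda=O(\ln(2nR/\delo))$ be the least integer with $\lambda!\ge2nR/\delo$.
The probability that some batch of the silo contains some index at least $\lambda$
times is at most $Rn\binom K\lambda n^{-\lambda}\le Rn/\lambda!\le\delo/2$.
Condition on which draws coincide within each batch. This determines whether that
event occurs. Outside it, the distinct indices in each batch form a uniformly
random subset of a fixed size at most $K$, and the sensitivity is at most
$2\lambda L/K$. So the preceding calculation applies, with $\delo/2$ in place of
$\delo$ and with $\sigma$ multiplied by $\lambda$. Adding the probability of the
exceptional event gives $(\epso,\delo)$-ISRL-DP. \qed

\end{document}
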